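# Range-free Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-free learner need not know the largest loss, but its regret is still proportional to that loss. We show that the range can be removed from the guarantee as well. Consider adversarial Markov Decision Processes (MDPs) with unknown transitions, bandit feedback and arbitrary nonnegative rewards. Our algorithm has $\tilde O(\sqrt T)$ high-probability regret against every policy, with a coefficient that depends on the rewards only through the first two moments of *that policy's own* rewards. It is given no moment bound, and nothing is assumed about other policies. The same holds for arbitrary nonnegative costs after discarding a number of steps polylogarithmic in $T$. For losses of both signs, other policies enter the coefficient only through first moments. With a finite $p$-th moment, the rate is $T^{1/p}$. A lower bound shows that our coefficient is optimal in bandits up to logarithmic factors.

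**Keywords:** MDP, bandit, scale-free learning, heavy tails, high-probability regret.

## 1 Introduction

Regret bounds in reinforcement learning are usually stated for losses in $[0,1]$. Chen and Zhang (2024) asked what can be done in an adversarial MDP when no such bound is available. Their algorithm learns the range as it goes, and its regret is $\tilde O(\sum_h\ell_{\infty,h}S^{3/2}\sqrt{AT})$. Here $\ell_{\infty,h}$ is the largest absolute loss anywhere in layer $h$ at any time.

This takes the range out of the algorithm but leaves it in the guarantee, and problems without a natural loss bound tend to have a very large range. If the losses have Pareto tails with barely finite variance, the largest of $T$ losses is nearly of order $\sqrt T$, so the bound is nearly linear. A single disastrous action also multiplies the whole $\sqrt T$ term, even if no good policy takes it. Algorithms for heavy-tailed MDPs avoid the first difficulty, but they use a moment bound that must hold at every state-action pair.

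We therefore ask which measure of loss size has to appear in the regret. Our answer is the ratio $\Lambda_2=\mathbb E\ell^2/\mathbb E|\ell|$ along the trajectories of the comparator, together with a first moment. Table 1 places the following contributions beside earlier results.

1. We give an algorithm, `TUD`, with **$\tilde O(\sqrt T)$ regret in unknown MDPs whenever the comparator's first moment and moment ratio are bounded**. For rewards or costs, the losses off the comparator's trajectories may even have infinite mean. Large costs are suffered in only $\mathrm{poly}(S,A,H,\log(T/\delta))$ exceptional steps.
2. The result covers **losses of both signs** and **every moment order** $p\in(1,2]$. As a special case, it improves the factor $S^{3/2}$ of Chen and Zhang (2024) to $S\sqrt H$.
3. We prove that, in bandits, **$\Lambda_2$ cannot be improved** beyond logarithmic factors. The exceptional steps and the weaker statement for signed losses are also necessary.

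| Setting | Work | Must know | Regret, up to logarithms | Type |
|---|---|---|---|---|
| MAB, rewards | Bubeck et al. (2017) | all ranges $c_i$ | $c_{i^*}\sqrt{nT}$ | Exp. |
| MAB, signed | Chen and Zhang (2024) | – | $\ell_\infty\sqrt{nT}$ | High prob. |
| MAB, one sign | **Theorem 1** | the sign | $\Lambda_2(i)\sqrt{nT}$ | High prob. |
| MDP, bounded | Li and Tsuchiya (2026) | $\ell_\infty$ | $\ell_\infty H\sqrt{SAT}$ + burn-in | High prob. |
| MDP, signed | Chen and Zhang (2024) | – | $\sum_h\ell_{\infty,h}S^{3/2}\sqrt{AT}$ | High prob. |
| MDP, heavy tails | Chen et al. (2026) | $p$, global moment bound $\sigma$ | $\sigma\,\mathrm{poly}(H,S,A)\,T^{1/p}$ | Exp. |
| MDP, one sign | **Theorem 3** | $p$, the sign | $(\mu(\pi)+\Lambda_p(\pi))D^{1-1/p}T^{1/p}$ | High prob. |
| MDP, signed | **Theorem 3** | $p$ | $(\bar\mu+\Lambda_p(\pi))D^{1-1/p}T^{1/p}$ | High prob. |

*Table 1. The quantities $\mu,\bar\mu$ are first moments, and $D=O(HS^2A)$ for layers of equal size. Our bounds exclude the learner's $\tilde O(D)$ largest costs, with $D=n$ for bandits. For rewards, nothing is excluded.*

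## 2 Related Works

**Scale-free and multi-scale learning.** Adversarial bandits with unknown range were studied by Putta and Agrawal (2022), Hadiji and Stoltz (2023), and Chen and Zhang (2023, 2024). Their worst-case bounds are proportional to the global range. From Chen and Zhang (2024) we take the plan of a growing clipping threshold supported by loss-independent exploration.

The closest precedent for a comparator-dependent scale is Bubeck et al. (2017). With known per-arm reward ranges, they obtain regret $O(c_{i^*}\sqrt{nT\log n})$ against the best arm, and they show that two-sided ranges are harder. Our weighted entropy descends from theirs.

**Heavy tails.** With a known bound $\sigma^p$ on all $p$-th moments, the minimax bandit regret is of order $\sigma n^{1-1/p}T^{1/p}$ up to logarithms (Bubeck et al., 2013). Huang et al. (2022) adapt to $\sigma$ under a truncated nonnegativity condition. In general, a bound linear in an unknown $\sigma$ must grow like $T^{p/(2p-1)}$ (Genalti and Metelli, 2026). Our results are consistent with this, because $\Lambda_p$ can be much larger than $\sigma$ when the first moment is small.

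For adversarial MDPs with unknown transitions, Chen et al. (2026) assume a known $\sigma$ and truncated nonnegativity. A later preprint (arXiv:2612.41849) drops the sign condition. With full information, Moulin et al. (2025) show that additive range terms can dominate under heavy tails, and van Erven et al. (2021) measure regret after removing outliers.

**Data-dependent and high-probability regret.** We optimize over occupancy measures with confidence sets, following Rosenberg and Mansour (2019) and Jin et al. (2020). Three other ingredients are borrowed:

- Penalizing squared losses to move a second-order term onto the comparator appears in Wei and Luo (2018) and Chen et al. (2021).
- Compensating for small sampling probabilities goes back to Agarwal et al. (2017) and Lee et al. (2020). We use it in the bonus form of Foster et al. (2020).
- Our logarithmic cost estimator is a variant of implicit exploration (Neu, 2015).

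For losses in a known bounded range, Li and Tsuchiya (2026) and Zhang (2026) obtain a $\sqrt{SAT}$ leading term with unknown transitions.

## 3 Adversarial Multi-armed Bandit

We first describe the guarantee, and the reasons for its form, with $n\ge2$ arms. Before round $t$, an adversary who has seen the past chooses a law for the loss $\ell_t(i)$ of each arm. Point masses give the usual adaptive adversary. Let $\mathbb E_t$ denote expectation given the past and these laws. The learner pulls $i_t$ and sees only $\ell_t(i_t)$. Its regret against arm $i$ is
$$\mathcal R(i)=\sum_{t=1}^T\ell_t(i_t)-\sum_{t=1}^T\mathbb E_t\ell_t(i).$$

We speak of *rewards* if all losses are nonpositive, and of *costs* if all are nonnegative. Let $\mathrm{Top}_j$ be the sum of the $j$ largest positive losses that the learner suffers, or of all of them if there are fewer. With $0/0=0$, define
$$\Lambda_2(i)=\max_{\tau\le T}\frac{\sum_{t\le\tau}\mathbb E_t\ell_t(i)^2}{\sum_{t\le\tau}\mathbb E_t|\ell_t(i)|}.$$
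This never exceeds a bound on the absolute losses of arm $i$. For i.i.d. losses of one sign, with mean $\bar\ell$ and variance $\sigma^2$, it equals $|\bar\ell|+\sigma^2/|\bar\ell|$.

### 3.1 Range-free regret

**Theorem 1.** *For rewards or for costs, and for $T\ge\tilde\Omega(n)$, `TUD` ensures with probability at least $1-\delta$ that every arm satisfies*
$$\mathcal R(i)\le\tilde O\big(\Lambda_2(i)\sqrt{nT}\big)+\mathrm{Top}_{\tilde O(n)}.$$

This is the case $S=H=1$, $p=2$ of Theorem 3, since an arm's mean absolute loss is at most $\Lambda_2(i)$ by Cauchy–Schwarz. For i.i.d. rewards, it says that the learner collects all but a fraction $\tilde O((1+\sigma^2/\bar\ell^2)\sqrt{n/T})$ of the best arm's reward.

### 3.2 Lower bounds

**Theorem 2.** *Let $\nu$ be a law on $[-L,L]$ with mean $\bar\ell$ and variance $\sigma^2>0$. Suppose that*
$$\frac{(n-1)L}{4}\le\beta\le(n-1)\sigma\sqrt{T/128},\qquad\text{and put}\quad\Delta=\frac{(n-1)\sigma^2}{32\beta}.$$
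*For every algorithm there is an i.i.d. instance, supported in the convex hull of the support of $\nu$, on which one of the following holds.*

1. *The expected regret against an arm of constant loss $\bar\ell+\Delta$ exceeds $\beta$.*
2. *The expected regret against an arm of law $\nu$ is at least $(n-1)\sigma^2T/(64\beta)$.*

The proof is a trade-off argument in the style of Lattimore (2015). It appears in Appendix A, with the details of the next remark.

**Remark 1.** Each feature of our guarantee is forced.

- *The coefficient.* Suppose an algorithm has regret at most $\lambda|c|\sqrt{nT}$ against any arm of constant loss $c$, where $\lambda\ge1$. Then for **every** bounded one-signed law with $\sigma\ge32\lambda|\bar\ell|$ and $T\ge nL^2/\bar\ell^2$, it can be made to suffer $\Lambda_2\sqrt{nT}/(512\lambda)$ against an arm with that law. For smaller $\sigma$, the ratio $\Lambda_2$ is already within a factor $O(\lambda^2)$ of $|\bar\ell|$. In particular, no $L_r$-norm with $r<\infty$ can replace $\Lambda_2$.
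- *The sign.* Theorem 1 fails for losses of both signs.
- *The exceptional steps.* For costs, $\Omega(n)$ of them are needed.

## 4 Adversarial Markov Decision Process

The MDP has $S$ states arranged in $H$ layers, a fixed initial state, and $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair. An unknown kernel $P$ moves from each layer to the next.

Let $\Gamma$ be a known bound on the number of possible successors of a pair. The size of the largest layer is always a valid choice. If $P$ is known or $H=1$, put $\Gamma=0$. Define
$$D=SA(1+H^2\Gamma).$$

Before episode $t$, the adversary sees the past and chooses the law of a real-valued loss table $\ell_t$. The table is drawn independently of the learner's current randomization and transitions. The learner plays a Markov policy and observes the visited pairs $x_{t,1},\dots,x_{t,H}$ and their losses.

Let $q^{P',\pi}(x)$ be the probability that $\pi$ visits $x$ under a kernel $P'$, and let $q^\pi=q^{P,\pi}$. For a set of episodes $\mathcal I$, write
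$$\mathsf L_{\mathcal I}[f(\ell)]=\sum_{t\in\mathcal I}\sum_hf(\ell_t(x_{t,h})),\qquad\mathsf E^\pi_{\mathcal I}[f(\ell)]=\sum_{t\in\mathcal I}\sum_xq^\pi(x)\,\mathbb E_tf(\ell_t(x)).$$
The first is the learner's realized total. The second is an integral against a measure of mass $H|\mathcal I|$.

The regret is $\mathcal R_{\mathcal I}(\pi)=\mathsf L_{\mathcal I}[\ell]-\mathsf E^\pi_{\mathcal I}[\ell]$. We write $\mathrm{Top}_j(\mathcal I)$ for the sum of the learner's $j$ largest positive one-step losses in $\mathcal I$, and we omit $\mathcal I$ when it is $[T]$. The scales in our bound are
$$\mu(\pi)=\frac{\mathsf E^\pi|\ell|}{T},\qquad\Lambda_p(\pi)=\max_{\tau\le T}\left(\frac{\mathsf E^\pi_{[\tau]}|\ell|^p}{\mathsf E^\pi_{[\tau]}|\ell|}\right)^{\frac1{p-1}},\qquad\bar\mu=\frac1T\sum_{t=1}^T\max_{\pi}\mathsf E^\pi_{\{t\}}|\ell|.$$
They may be random, and the learner knows none of them.

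For $\delta\in(0,1)$, set
$$N=(20SAT/\delta)^4,\qquad\iota=\log N,\qquad\gamma=1/T,\qquad K=\lceil C_0D\iota^2\rceil,$$
where $C_0\ge2$ is an absolute constant fixed by the proof of Lemma 5.

**Theorem 3.** *Let $p\in(1,2]$ and $T\ge4^{p/(p-1)}K$. Run `TUD` (Algorithm 2) in the mode for rewards, costs or signed losses, as appropriate. With probability at least $1-\delta$, every policy with $\mathsf E^\pi|\ell|^p<\infty$ satisfies*
$$\mathcal R(\pi)\le C_p\,\iota^3\big(\mu+\Lambda_p(\pi)\big)D^{1-1/p}T^{1/p}+\mathrm{Top}_{O(D\iota^3)}.$$
*Here $\mu=\mu(\pi)$ for rewards and for costs, $\mu=\bar\mu$ for signed losses, and $C_p$ depends only on $p$. For rewards the last term is zero.*

**Remark 2.** In the model of Chen and Zhang (2024), the tables are deterministic and the layers have size $S/H$. The signed mode with $p=2$ then gives regret $\tilde O(\sum_h\ell_{\infty,h}S\sqrt{HAT})$, with nothing discarded (Appendix B.5). Like their algorithm, ours makes the same decisions when all losses are multiplied by a positive constant.

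**Remark 3.** If every pair has $p$-th moment at most $\sigma^p$, Hölder's inequality gives $\mathbb E\,\mathrm{Top}_j\le\sigma j^{1-1/p}(HT)^{1/p}$. The exceptional steps then also contribute order $T^{1/p}$ in expectation. This exponent is optimal. Adding $1$ to all rewards in the lower bound of Bubeck et al. (2013) preserves the regret and makes $\mu$ and $\Lambda_p$ bounded.

Two difficulties shape the algorithm. First, the usual analysis multiplies an error in the occupancy measure by the range of the losses. We instead attach a weight to each observed trajectory, so that transition errors multiply only costs that were actually suffered.

Second, the learning rate needs a unit of loss, and the adversary can force this unit to change in nearly every episode. We therefore build a learner for a given unit, and then a rule for choosing units under which only logarithmically many of them matter.

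### 4.1 Learning with a given unit

**Confidence sets.** Let $n_t(x)$ count the visits to $x$ before episode $t$. For $x$ outside the last layer, let $\widehat P_n(\cdot|x)$ be the empirical law of its first $n$ successors. For an edge $e=(x,s')$, let $[\underline P_t(e),\overline P_t(e)]$ consist of the $y\in[0,1]$ such that
$$\Big|\sqrt y-\sqrt{\widehat P_n(e)}\Big|\le\sqrt{\iota/n}\qquad\text{for all }1\le n\le n_t(x).$$
The set $\mathcal P_t$ contains the kernels that lie in these intervals and, for each such $n$, give mass at most $2(\Gamma+\iota)/n$ to $\{s':\widehat P_n(s'|x)=0\}$. If $P$ is known, take $\underline P_t=\overline P_t=P$ and read all kernel ratios below as $1$.

Put $\mathcal Q_t=\{q^{P',\pi}:P'\in\mathcal P_t,\ \pi\text{ a policy}\}$. These sets are decreasing convex polytopes, because the constraints are linear in the variables $q(x)P'(s'|x)$. If $\mathcal P_t$ becomes empty, the learner acts arbitrarily.

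**Phases and records.** The learner runs in phases, each with a unit $b\ge0$. A *reset* starts a new phase. Resets preserve the confidence sets and the *records* $m_t(x)$. The record is the largest positive loss seen at $x$ before episode $t$, or $0$ if there is none. A unit is *admissible* at $t$ if
$$\min_{q\in\mathcal Q_t}\langle q,m_t\rangle\le Nb.$$

When $b=0$, the learner plays a policy inducing some $q_t\in\mathcal Q_t$ that vanishes on the support of $m_t$. When $b>0$, it divides all losses and records by $b$ and follows Algorithm 1, where
$$\psi(y)=\min(y^2,|y|),\qquad\phi(y)=(y+\gamma)\log(1+y/\gamma).$$

> **Algorithm 1. `TW-FTRL`: Trajectory-Weighted Follow-the-Regularized-Leader**
>
> At a reset, set $w\equiv1$ and $v\equiv0$. In episode $t$:
>
> 1. With $t'$ ranging over earlier episodes of the phase, let $q_t$ minimize over $\mathcal Q_t$
> $$F_t(q)=\sum_{t'}\langle q,\hat c_{t'}-\hat g_{t'}\rangle+\frac{\langle q,m_t\rangle}N+\sum_x\Big(w_t(x)\phi(q(x))+4\iota\log\frac{1+\gamma}{q(x)+\gamma}\Big).$$
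> 2. Write $q_t=q^{P_t,\pi_t}$ with $P_t\in\mathcal P_t$. Play $\pi_t$, and let $e_1,\dots,e_{H-1}$ be the traversed edges.
> 3. Put $I_t(x_{t,h})=\prod_{j<h}P_t(e_j)/\overline P_t(e_j)$, and $I_t=0$ at unvisited pairs.
> 4. Let $\underline q_t$ be the occupancy measure of $\pi_t$ under the substochastic kernel $P_t\underline P_t/\overline P_t$. Coordinatewise, put
> $$u_t=q_t+\gamma,\qquad\rho_t=1-\underline q_t/u_t,\qquad v_t=\max(v_{t-1},1/u_t).$$
> 5. Put $c=\ell_t^+$, $g=\min(\ell_t^-,1)$, $\tilde c=c+\psi(c)$ and $\tilde g=g-g^2/2$. Form
> $$\hat c_t=w_t\log\Big(1+\frac{I_t\tilde c}{w_tu_t}\Big),\qquad\hat g_t=\frac{I_t\tilde g}{u_t}+\rho_t^2+\iota(v_t-v_{t-1}).$$
> 6. Put $\kappa_t=\min\{1,I_t\psi(c)/(w_tu_t)\}$ and $w_{t+1}=w_t(1+\kappa_t/(2\iota))$.

Define $\zeta_t(x)=(1-I_t(x))^2+2\gamma I_t(x)/u_t(x)$ at visited pairs, and $\zeta_t(x)=0$ elsewhere. The quantities $I_t,u_t,\rho_t,\zeta_t$ are defined in the same way when $b=0$. The next two lemmas hold on a common event of probability at least $1-N^{-1/2}$.

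**Lemma 4.** *For all $t$, we have $P\in\mathcal P_t$ and $\underline q_t\le\mathbb E_tI_t\le q_t$. Summing over all phases,*
$$\sum_{t,x}\big(u_t(x)\rho_t(x)^2+\zeta_t(x)\big)=O(D\iota^2).$$

**Lemma 5.** *Suppose the units are always admissible. Let $\mathcal I$ be an initial segment of any phase with unit $b>0$, and let $\pi$ be any policy with $\mathsf E^\pi_{\mathcal I}|\ell|<\infty$.*

*(a) The regret satisfies*
$$\mathcal R_{\mathcal I}(\pi)\le5b\,\mathsf E^\pi_{\mathcal I}[\psi(\ell/b)]+Kb+\langle q^\pi,m_{T+1}\rangle/N+\mathrm{Top}_K(\mathcal I).$$

*(b) If all losses are nonpositive, then*
$$\mathsf E^\pi_{\mathcal I}[\min(|\ell|/b,1)]\le4\,\mathsf L_{\mathcal I}[\min(|\ell|/b,1)]+4K.$$

*(c) For every $y\ge0$, the phases with unit at most $y/N^3$ together contain at most $K$ losses exceeding $y$.*

### 4.2 Choosing the unit

> **Algorithm 2. `TUD`: Trimmed Unit Doubling**
>
> Put $\epsilon=(K/T)^{1-1/p}$, $k=K/\epsilon$ and $b=0$. Keep three copies of `TW-FTRL`, each seeing only its own episodes:
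>
> - *Main* uses unit $b$ and receives the losses $\ell$.
> - *Meter* uses unit $b$ and receives $-|\ell|$.
> - *Scout* uses unit $1$, receives zero losses, and is never reset.
>
> In each episode:
>
> 1. Choose independently which copy plays. For costs, choose Main. For rewards, choose Scout with probability $\epsilon$ and Main otherwise. For signed losses, choose Scout and Meter with probability $\epsilon$ each and Main otherwise.
> 2. Update the *clock*. For rewards and costs, it lists all absolute losses observed in this phase, and its threshold is $kb$. For signed losses, it lists those observed by Scout and Meter, and its threshold is $Kb$. It *rings* if $b>0$ and the sum of the list, without its $K$ largest entries, reaches the threshold.
> 3. Update the *floor*. For costs, it is $\min_{q\in\mathcal Q}\langle q,m\rangle/N$, using Main's updated data. Otherwise, it is $H/N$ times the largest absolute loss observed so far.
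> 4. If the clock rings or the floor exceeds $b$, set $b\leftarrow\max(2b,\text{floor})$ and reset Main, Meter and the clock.

**Proof Sketch.** Put $B=\mu+\Lambda_p(\pi)$. The clock and the floor keep $b=O(\mu T/k)$. Call a phase *early* if $b\le B/N^4$, and *late* otherwise. There are $O(\iota)$ late phases. We split the regret into ① early phases, ② Main's late episodes, and ③ the other late episodes.

**Bounding ①.** For costs, Lemma 5(c) limits the number of substantial losses, however many resets occur. In the other modes, the observed losses are tiny, and the danger is a large unseen reward. Until Scout meets a large loss, it behaves exactly like a copy that is paid for finding one. Lemma 5(b) therefore shows that the comparator meets only $O(k)$ such losses in expectation.

**Bounding ②.** The clock implies that the comparator's cumulative absolute loss is $\tilde O(k(B+b))$. For costs there is one alternative, that the learner is already ahead. The definition of $\Lambda_p$ then bounds the penalty in Lemma 5(a).

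**Bounding ③.** The clock bounds what Scout and Meter spend. Their episodes contain roughly an $\epsilon$ fraction of the comparator's rewards.

The complete proof is in Appendix B.

## 5 Conclusion

Regret in adversarial MDPs can be controlled by a first moment and by the comparator's moment ratio, with neither known in advance. The range plays no role.

The dependence on the size of the MDP is not settled. For $p=2$ we obtain $\sqrt{SAT}$, up to horizon and logarithmic factors, when the transitions are known or have bounded branching. In general we pay an extra $\sqrt\Gamma$ that the best bounded-loss results avoid. We have not optimized the logarithms.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
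- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- M. Chen, X. Zhang. Improved algorithms for adversarial bandits with unbounded losses. arXiv:2310.01756, 2023.
- M. Chen, X. Zhang. Scale-free adversarial reinforcement learning. arXiv:2403.00930, 2024.
- Y. Chen, Y. Liu, J. Huang, Y. Du, L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.
- J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML, 2022.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
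- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- A. Moulin, E. Esposito, D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722, 2025.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- S. R. Putta, S. Agrawal. Scale-free adversarial multi armed bandits. ALT, 2022.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
- T. van Erven, S. Sachs, W. Koolen, W. Kotłowski. Robust online convex optimization in the presence of outliers. COLT, 2021.
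- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Best-of-both-worlds proximal policy optimization for heavy-tailed Markov decision processes. arXiv:2612.41849.

## Appendix A. Omitted details for Section 3

### A.1 Proof of Theorem 2

Put $\theta=2\Delta/\sigma^2=(n-1)/(16\beta)$, so that $2L\theta\le1/2$. Then $d\nu'(y)=(1+\theta(y-\bar\ell))\,d\nu(y)$ is a law with mean $\bar\ell+2\Delta$, and
$$\mathrm{KL}(\nu'\|\nu)\le\chi^2(\nu'\|\nu)=4\Delta^2/\sigma^2.$$

In the first instance, arm $1$ has constant loss $\bar\ell+\Delta$ and all other arms have law $\nu'$. Suppose the expected regret against arm $1$ is at most $\beta$. Then some arm $i\ne1$ is pulled in expectation at most
$$\frac{\beta}{(n-1)\Delta}=\frac{32\beta^2}{(n-1)^2\sigma^2}\le\frac T4$$
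times.

For the second instance, change the law of arm $i$ to $\nu$. The divergence from the first law of the history to the second is at most $4\beta\Delta/((n-1)\sigma^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So arm $i$ is pulled at most $T/2$ times in expectation in the second instance. Every other pull costs at least $\Delta$, and the regret is at least $\Delta T/2$. ∎

### A.2 Omitted details of Remark 1

*The coefficient.* Take $\beta=2\lambda|\bar\ell|\sqrt{nT}$. The stated conditions put $\beta$ in the range allowed by Theorem 2. A one-signed law has $\sigma^2\le L|\bar\ell|$, so $\Delta\le|\bar\ell|/8$. This excludes the first alternative. The second gives regret at least
$$\frac{\sigma^2\sqrt{nT}}{256\lambda|\bar\ell|}\ge\frac{\Lambda_2\sqrt{nT}}{512\lambda}.$$
A Bernoulli law with mean $T^{-1/4}$ has $\Lambda_2=1$ and $L_r$-norm $T^{-1/(4r)}$, which proves the claim about norms.

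*The sign.* Take $n=2$, $\beta=T^{1/3}$, and $\nu$ uniform on $\{-1,1\}$. The constant arm has $\Lambda_2=T^{-1/3}/32$. The bound of Theorem 1 with $\delta=1/T$ would give expected regret $\tilde O(T^{1/6})$ against that arm and $\tilde O(\sqrt T)$ against an arm of law $\nu$. Theorem 2 requires $T^{1/3}$ against the former or $T^{2/3}/64$ against the latter.

In both examples, discarding $\tilde O(n)$ steps changes the regret by only $\tilde O(n)$.

*The exceptional steps.* Give a uniformly random arm loss $0$ and all other arms loss $1$. The comparator has $\Lambda_2=0$. With probability at least $1/2$, any algorithm misses it in the first $\lfloor n/2\rfloor$ rounds.

## Appendix B. Omitted details for Section 4

### B.1 A concentration inequality

**Lemma 6.** *Let $X_t$ be adapted, with $\mathbb E_te^{X_t}\le1$. With probability at least $1-T/N$, every interval $[t_0,\tau]\subseteq[T]$ and every sequence $0\le w_{t_0}\le\dots\le w_\tau$ satisfy*
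$$\sum_{t=t_0}^\tau w_tX_t\le\iota w_\tau.$$
*For adapted $Y_t\in[0,1]$, this applies to $X_t=Y_t-2\mathbb E_tY_t$ and to $X_t=\frac12\mathbb E_tY_t-Y_t$.*

*Proof.* Ville's inequality and a union bound over starting times show that all interval sums of $X_t$ are at most $\iota$. With $w_{t_0-1}=0$, the weighted sum equals $\sum_{t'}(w_{t'}-w_{t'-1})\sum_{t=t'}^\tau X_t$, which gives the claim. The last assertion follows from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. ∎

In applications, we set $X_t=0$ when it is undefined or when its moment condition relies on a confidence set that has already failed. Both cases are determined before the episode is played.

### B.2 Proof of Lemma 4

*Validity of the confidence sets.* The Bernoulli divergence satisfies $\mathrm{kl}(y,y')\ge(\sqrt y-\sqrt{y'})^2$. By Chernoff's bound, all the intervals contain $P$ except with probability $2S^2AT/N$.

For the remaining constraint, apply Lemma 6 to the indicators that successive successors of $x$ are new. Their sum is at most $\Gamma$. Each of the first $n$ conditional means is at least the mass still unseen after $n$ visits. That mass is therefore at most $2(\Gamma+\iota)/n$.

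The vector $\mathbb E_tI_t$ is the occupancy measure of $\pi_t$ under the kernel $PP_t/\overline P_t$. This kernel lies between $P_t\underline P_t/\overline P_t$ and $P_t$. Hence $\underline q_t\le\mathbb E_tI_t\le q_t$.

*One transition.* Put $r=\underline P_t/\overline P_t$. For $P'\in\mathcal P_t$ and $n=n_t(x)\ge1$,
$$P'(e)(1-r(e))^2\le4\Big(\sqrt{\overline P_t(e)}-\sqrt{\underline P_t(e)}\Big)^2\le16\iota/n.$$
Use this for the at most $\Gamma$ successors already seen, and use the mass constraint for the others. This gives
$$\sum_{s'}P'(s'|x)(1-r(x,s'))^2\le\frac{20\Gamma\iota}{\max(1,n_t(x))}.\tag{1}$$
Inequality (1) is immediate if $n_t(x)=0$ or if $P$ is known.

Define $\omega_t=20H^2\Gamma\iota\sum_xq^{\pi_t}(x)/\max(1,n_t(x))$. For each $x$, the variables $\mathbf 1\{x\text{ is visited}\}/\max(1,n_t(x))$ sum to at most $2+\log T\le\iota$. Lemma 6 thus yields $\sum_t\omega_t\le80D\iota^2$.

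*Bounding $\zeta$.* At a visited pair, $1-I_t\le\sum_{j<H}(1-r(e_j))$. Cauchy–Schwarz, inequality (1) with $P'=P$, and $\mathbb E_tI_t\le u_t$ give
$$\mathbb E_t\sum_x\zeta_t(x)\le\omega_t+2SA\gamma.$$
Since $\sum_x\zeta_t(x)\le2H$, Lemma 6 gives $\sum_{t,x}\zeta_t(x)=O(D\iota^2)$.

*Bounding $\rho$.* By Cauchy–Schwarz, $u_t\rho_t^2\le\gamma+(q_t-\underline q_t)^2/q_t$. Let $\mathbb E'$ denote expectation over a trajectory of $(P_t,\pi_t)$, and put $W_h=\prod_{j<h}r(e_j)$. For $x$ in layer $h$,
$$q_t(x)-\underline q_t(x)=\mathbb E'\big[\mathbf 1\{x_h=x\}(1-W_h)\big].$$
Moreover, $1-W_h\le1-W_H=\sum_{j<H}W_j(1-r(e_j))$. Two applications of Cauchy–Schwarz give
$$\sum_x\frac{(q_t(x)-\underline q_t(x))^2}{q_t(x)}\le H^2\sum_{j<H}\mathbb E'\big[W_j(1-r(e_j))^2\big].$$
Now $\mathbb E'[W_j\mathbf 1\{x_j=x\}]=\underline q_t(x)\le q^{\pi_t}(x)$, because $P_tr\le P$. By (1) with $P'=P_t$, the last display is at most $\omega_t$. Summing over $t$ completes the proof. ∎

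### B.3 Proof of Lemma 5

We normalize a positive unit to $b=1$ and omit the indices $t,x$ where possible. Note that $y\le\phi(y)\le\iota y$ on $[0,1]$.

Call a visit to $x$ *rare* if $q_t(x)\le\gamma$. A rare visit has $\zeta\ge(1-I)^2+I\ge3/4$. By Lemma 4, there are $O(D\iota^2)$ rare visits over all phases.

**Step 1: large weights and records force rarity.** By admissibility, some $q^\circ\in\mathcal Q_t$ has $\langle q^\circ,m_t\rangle\le N$. Since $1/u\le T$, the sums over earlier episodes of the phase satisfy
$$\sum_{t'}\hat c_{t'}\le2T^2m_t,\qquad\iota w_t\le\iota+T^2m_t,\qquad0\le\sum_{t'}\hat g_{t'}\le2T^2\iota.$$
The inequality $F_t(q_t)\le F_t(q^\circ)$ therefore implies
$$\big(w_t(x)+m_t(x)/N\big)q_t(x)\le3T^2N+1+H\iota+4SA\iota^2+2HT^2\iota\le5T^2N.$$
As $5T^3\le N$, we have $q_t(x)\le\gamma$ whenever $w_t(x)\ge N^2$. The same holds whenever $m_t(x)>N^3b$ in the original units, including when $b=0$.

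Each loss counted in (c) is thus either the first loss above $y$ at its pair or a rare visit. This proves (c).

Next, $\log(w_{t+1}/w_t)\ge\kappa_t/(4\iota)$. So within a phase, the terms $\kappa_t(x)$ with $w_t(x)<N^2$ sum to at most $4\iota\log(2N^2)$. Any later nonzero term comes from a rare visit. Hence
$$\sum_{t\in\mathcal I}\sum_x\kappa_t(x)=O(D\iota^2).\tag{2}$$

**Step 2: a lower bound on the objective.** Let $\tau=\max\mathcal I$, and define $F_{\tau+1}$ as if no reset occurred. We have $\mathcal Q_{t+1}\subseteq\mathcal Q_t$ and $F_{t+1}\ge F_t+\langle\cdot,\hat c_t-\hat g_t\rangle$.

For $q\in\mathcal Q_{t+1}$, put $z=(q+\gamma)/u_t$. First-order optimality of $q_t$ bounds $F_t(q)-F_t(q_t)$ below by the Bregman divergence, so
$$F_{t+1}(q)-F_t(q_t)\ge\sum_x\Big[\underbrace{q\hat c+wu(z\log z-z+1)}_{\text{cost term}}+\underbrace{4\iota(z-1-\log z)-q\hat g}_{\text{gain term}}\Big].$$

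The cost term is always nonnegative. At a visited pair, put $y=I\tilde c/(wu)$ and minimize over $z>0$. Using $\hat c\le I\tilde c/u$ and $\tilde c\le2c$, the cost term is at least
$$wu(1-e^{-\hat c/w})-\gamma\hat c\ \ge\ \frac{I\tilde c}{1+y}-\frac{\gamma I\tilde c}u\ \ge\ c+\psi(c)-2c\Big(1-I+y+\frac{\gamma I}u\Big).$$
Put $\bar c=\max(c,1)$, so that $c^2=\psi(c)\bar c$. Then
$$2c(1-I)\le\psi(c)+\bar c(1-I)^2,\qquad2cy\le4\bar c\,\frac{I\psi(c)}{wu}.$$
Combining these with nonnegativity, the cost term is at least $c-\theta\bar c$, where $\theta=\min(1,\zeta+4\kappa)$.

By Lemma 4 and (2), $\sum\theta=O(D\iota^2)$, which is at most $K$ for large $C_0$. Since each $\theta$ lies in $[0,1]$,
$$\sum\theta\bar c\le\sum\theta+\sum\theta c\le O(D\iota^2)+\mathrm{Top}_K(\mathcal I).$$

For the gain term, write $u\hat g=I\tilde g+d$, where $d=u\rho^2+\iota(v_t-v_{t-1})/v_t$. Then $u\hat g\le\frac12+2+\iota\le2\iota$. Use $q\le uz$ and minimize over $z$. The gain term is at least
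$$4\iota\log\Big(1-\frac{u\hat g}{4\iota}\Big)\ge-u\hat g-\frac{(u\hat g)^2}{4\iota}\ge-g\,\mathbf 1\{x\text{ is visited}\}-2d.$$
Within a phase, $1/2\le v_t\le T$, so $\sum_t(v_t-v_{t-1})/v_t\le1+\log(2T)$. With Lemma 4, this gives $\sum d=O(D\iota^2)$.

The objective is nonnegative at the start of a phase. Telescoping shows that every $q\in\mathcal Q_{\tau+1}$ satisfies
$$F_{\tau+1}(q)\ge\mathsf L_{\mathcal I}[c-g]-\mathrm{Top}_K(\mathcal I)-O(D\iota^2).\tag{3}$$

**Step 3: an upper bound at the comparator.** Fix $x$, and let sums run over $\mathcal I$. Conditionally on the past, $I$ is independent of the loss.

First, $\mathbb E_te^{\hat c/w}\le1+\mathbb E_t\tilde c/w$. Lemma 6, with $X_t=(\hat c-\mathbb E_t\tilde c)/w$ and weights $w_t$, gives
$$\sum\hat c\le\sum\mathbb E_t\tilde c+\iota w_{\tau+1}.$$

Second, $w\,\mathbb E_t\kappa\le\mathbb E_t\psi(c)$. Lemma 6, with $X_t=\kappa-2\mathbb E_t\kappa$ and the same weights, gives
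$$2\iota(w_{\tau+1}-1)=\sum w\kappa\le2\sum\mathbb E_t\psi(c)+\iota w_{\tau+1}.$$
Hence $\iota w_{\tau+1}\le2\iota+2\sum\mathbb E_t\psi(c)$.

Third, let $Z=I\tilde g/u$. Then $\mathbb E_tZ^2\le v_t\mathbb E_t\tilde g^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Lemma 6 applies to $X_t=(\mathbb E_tZ-Z-\frac12\mathbb E_t\tilde g^2)/v_t$ with weights $v_t$. Also,
$$\mathbb E_tZ\ge(1-\rho)\mathbb E_t\tilde g\ge\mathbb E_t\tilde g-\rho^2-\tfrac14\mathbb E_t\tilde g^2.$$
Together these give
$$\sum\hat g=\sum(Z+\rho^2)+\iota v_\tau\ge\sum\mathbb E_t\big[\tilde g-\tfrac34\tilde g^2\big].$$

Multiply these bounds by $q^\pi(x)$, sum over $x$, and use $\phi(y)\le\iota y$. We obtain
$$F_{\tau+1}(q^\pi)\le\mathsf E^\pi_{\mathcal I}\big[c+5\psi(c)-\tilde g+\tfrac34\tilde g^2\big]+\frac{\langle q^\pi,m_{T+1}\rangle}N+O(D\iota^2).\tag{4}$$

**Step 4: conclusion.** Since $q^\pi\in\mathcal Q_{\tau+1}$, we may compare (3) and (4). Part (a) follows from $c-g\ge\ell$ and
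$$\tilde g-\tfrac34\tilde g^2\ge g-\tfrac54g^2\ge\ell^--\tfrac54\psi(\ell^-).$$
For part (b), the costs and records vanish. Moreover $g/2\le\tilde g\le1/2$, so $\tilde g-\frac34\tilde g^2\ge g/4$.

Appendices B.2 and B.3 use Lemma 6 at most $6SA$ times. The total failure probability is at most $8S^2AT/N\le N^{-1/2}$. ∎

### B.4 Proof of Theorem 3

Constants in this proof may depend on $p$. Put $R=K^{1-1/p}T^{1/p}$ and $N_0=N^{1/4}$. The parameters satisfy
$$\epsilon\le\tfrac14,\qquad4K\le k\le R\le T,\qquad KT/k=k(T/k)^{2-p}=R,\qquad H\iota\le K/2.$$
The floor makes Main's unit admissible. Meter and Scout have zero records. Each copy faces an adaptive adversary on its own episodes, so Lemma 5 applies to it. We call the episodes of Scout and Meter *exploratory*.

**Auxiliary scouts.** For each $t_0\in[T]$ and each pair $x_0$, put $y=\mathbb E_{t_0}|\ell_{t_0}(x_0)|/N$. Consider the variant of Algorithm 2 in which Scout receives the losses $-\mathbf 1\{t\ge t_0,|\ell|>y\}$. Run all variants with the same randomness as the real algorithm. A variant has the same trajectories as the real run up to and including the first episode in which its Scout receives a nonzero loss.

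**The good event.** We require the following.

1. Lemmas 4 and 5 hold for Main, Meter and all $SAT$ auxiliary scouts.

2. For all $t$ and $x$,
$$|\ell_t(x)|\le N_0\,\mathbb E_t|\ell_t(x)|\qquad\text{and}\qquad\mathsf L_{\{t\}}|\ell|\le N_0\max_{\pi'}\mathsf E^{\pi'}_{\{t\}}|\ell|.$$
These follow from Markov's inequality.

3. Let $\mathcal C$ be the episodes of one copy, or all exploratory episodes, and let $\alpha$ be their selection probability. For all intervals $\mathcal I$ and all policies,
$$\tfrac\alpha2\mathsf E^\pi_{\mathcal I}[f]-H\iota\le\mathsf E^\pi_{\mathcal I\cap\mathcal C}[f]\le2\alpha\mathsf E^\pi_{\mathcal I}[f]+H\iota.\tag{5}$$
Here $f$ is either $\min(|\ell|/b,1)$ with the current unit, or one of the auxiliary indicators. To obtain (5), apply Lemma 6 to $\mathbf 1\{t\in\mathcal C\}\mathbb E_tf(\ell_t(x))$ for each $x$, and sum with weights $q^\pi(x)$.

4. In the signed mode, let $\mathcal C$ be the exploratory episodes. Every phase $\mathcal I$ with $b>0$ satisfies
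$$\mathsf L_{\mathcal I\cap\mathcal C}[\min(|\ell|/b,1)]\le4\epsilon\bar\mu T/b+H\iota.\tag{6}$$
This is Lemma 6 applied to the episode sums divided by $H$.

Item 2 fails with probability at most $2SAT/N_0=\delta/10$. The other items together fail with probability at most $2SAT/N_0^2+20(SAT)^2/N_0^4\le\delta/10$.

Work on the good event and fix $\pi$. Write
$$\Lambda=\Lambda_p(\pi),\qquad B=\mu+\Lambda,\qquad M_t=\mathsf E^\pi_{[t]}|\ell|.$$
We may assume $B<\infty$. In every mode $M_T\le\mu T$, and item 2 gives $\langle q^\pi,m\rangle/N\le\mu$ for Main's records. For rewards we may also assume $\mathsf L|\ell|\le M_T$, since otherwise the regret is negative.

We will twice use the following fact. Suppose that the integral defining $M_t$ is at most $a$ outside a set of measure at most $U$. Hölder's and Young's inequalities give
$$M_t\le a+(U\Lambda)^{1-1/p}M_t^{1/p}\le a+(1-\tfrac1p)U\Lambda+\tfrac1pM_t.$$
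Therefore
$$M_t\le\tfrac p{p-1}\,a+U\Lambda.\tag{7}$$

**Step 1: the unit is at most $20\mu T/k$.** The floor never exceeds $\mu$. For costs, it is at most $\langle q^\pi,m\rangle/N$. For rewards, it is at most $HM_T/N$. For signed losses, item 2 bounds it by $HN_0\bar\mu T/N$.

Now suppose the clock rings in a phase $\mathcal I$ with unit $b$.

- For rewards, $kb\le\mathsf L|\ell|\le\mu T$.
- For costs, Lemma 5(a) gives $kb\le\mathsf L_{\mathcal I}[\ell]-\mathrm{Top}_K(\mathcal I)\le6M_T+Kb+\mu$. Hence $b\le10\mu T/k$.
- For signed losses, the left side of (6) is at least $K$. Indeed, either $K$ clock entries are at least $b$, or all retained entries are below $b$ and sum to at least $Kb$. Hence $b\le8\mu T/k$.

The bound on the unit follows. Since successive units at least double,
$$\sum_{\text{phases}}Kb\le40\mu R.\tag{8}$$

Recall that a phase is early if $b\le B/N^4$. Let $\tau$ be the last early episode. There are $J=O(\iota)$ late phases. Denote them by $\mathcal I_1,\dots,\mathcal I_J$, with units $b_j$ and final episodes $t_j$.

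**Step 2: early phases.** In every mode,
$$\mathsf L_{[\tau]}[\ell]\le B+\mathrm{Top}_K([\tau]).\tag{9}$$
For costs, this is Lemma 5(c) with $y=B/N$. In the other modes, the floor implies that all absolute losses observed before episode $\tau$ are at most $B/N^3$, and episode $\tau$ has only $H\le K$ steps.

For rewards and signed losses, we also claim that
$$M_\tau=O(kB).\tag{10}$$
This is trivial if $B=0$, so let $B>0$. Call a pair *heavy* if $q^\pi(x)\ge1/T$. Over all episodes, the other pairs carry measure at most $SA$.

Let $t_0\le\tau$ be the first episode in which a heavy pair $x_0$ has $\mathbb E_{t_0}|\ell_{t_0}(x_0)|>B/N$. Heavy pairs contribute at most $HTB/N\le B$ to $M_\tau$ before $t_0$. If there is no such episode, (7) already gives (10).

Otherwise, the threshold of the auxiliary scout for $(t_0,x_0)$ satisfies
$$B/N^2<y\le TM_T/N\le B/(HT).$$
No absolute loss observed before episode $\tau$ exceeds $y$. This scout therefore coincides with the real Scout through episode $\tau$, and it collects total gain at most $H$. Lemma 5(b) and (5) give
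$$\mathsf E^\pi_{[t_0,\tau]}\big[\mathbf 1\{|\ell|>y\}\big]\le\frac2\epsilon(4H+4K+H\iota)\le18k.$$
Losses of absolute value at most $y$ contribute at most $B$. Thus (7), with $a=2B$ and $U=SA+18k$, proves (10).

**Step 3: the penalty in a late phase.** Put $\Psi_j=b_j\mathsf E^\pi_{\mathcal I_j}[\psi(\ell/b_j)]$. Since $\psi(y)\le\min(|y|,|y|^p)$, the definition of $\Lambda$ gives
$$\Psi_j\le M_{t_j}\min\{1,(B/b_j)^{p-1}\}.$$
By Step 1,
$$k(B+b_j)\min\{1,(B/b_j)^{p-1}\}\le2kB(20T/k)^{2-p}\le40BR.$$
Consequently,
$$M_{t_j}=O\big(Jk(B+b_j)\big)\quad\Longrightarrow\quad\Psi_j=O(JBR).\tag{11}$$

**Step 4: costs.** The clock does not ring before the last episode of a phase. Hence $\mathsf L_{\mathcal I_j}[\ell]\le kb_j+\mathrm{Top}_{K+H}(\mathcal I_j)$. Adding these bounds to (9) gives
$$\mathsf L_{[t_j]}[\ell]\le B+2kb_j+\mathrm{Top}_{(2j+1)K}([t_j]).$$

Let $t^*$ be the last $t_j$ with $M_{t_j}>2kb_j$, or let $t^*=\tau$ if there is none. Since the losses are nonnegative,
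$$\mathcal R_{[t^*]}(\pi)\le B+\mathrm{Top}_{(2J+1)K}([t^*]).$$
Every subsequent phase has $M_{t_j}\le2kb_j$, so (11) applies to it. Summing Lemma 5(a) over these phases and using (8) yields
$$\mathcal R(\pi)\le O(\iota^2BR)+\mathrm{Top}_{O(\iota K)}.\tag{12}$$

**Step 5: rewards and signed losses.** Put $f_j=\min(|\ell|/b_j,1)$ and $U_j=\mathsf E^\pi_{\mathcal I_j}[f_j]$. We first show that $U_j\le40k$, again using that the clock did not ring before the last episode.

- For rewards, Main's observed values of $f_j$ sum to at most $k+K+H\le2k$. Lemma 5(b) and (5) give $U_j/4-H\iota\le8k+4K$.
- For signed losses, Meter's observed values of $f_j$ sum to at most $2K+H\le3K$. The same two results give $\epsilon U_j/2-H\iota\le16K$.

In phase $i$, losses with $|\ell|\le b_i$ contribute at most $b_iU_i$ to the comparator's absolute loss. The remaining losses have measure at most $U_i$. Apply (7) with $a=M_\tau+80kb_j$ and $U=40Jk$. Together with (10), this gives $M_{t_j}=O(Jk(B+b_j))$. By (11), $\Psi_j=O(JBR)$.

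By Lemma 5(a), the regret in Main's episodes of phase $j$ is at most $5\Psi_j+Kb_j+\mu$, plus the $K$ largest costs in those episodes.

Let $\mathcal C$ be the exploratory episodes. For rewards, the learner's loss on $\mathcal I_j\cap\mathcal C$ is nonpositive. For signed losses, the clock bounds it by $Kb_j+\mathrm{Top}_{K+H}(\mathcal I_j\cap\mathcal C)$. For the comparator, the inequality $|\ell|\le b_jf_j+b_j\psi(\ell/b_j)$ and (5) give
$$-\mathsf E^\pi_{\mathcal I_j\cap\mathcal C}[\ell]\le b_j(4\epsilon U_j+H\iota)+\Psi_j\le161Kb_j+\Psi_j.$$

Sum these bounds over $j$ using (8), and add the early regret bounded by (9) and (10). This proves (12) in these two modes as well.

Finally, $\iota^2R=O(\iota^3D^{1-1/p}T^{1/p})$ and $\iota K=O(D\iota^3)$, so (12) is the claimed bound. ∎

### B.5 Omitted details of Remark 2

Put $L=\sum_h\ell_{\infty,h}$ and $p=2$. Then $\bar\mu\le L$, $\Lambda_2(\pi)\le L$ and $\mathrm{Top}_j\le jL$. Theorem 3 gives regret $\tilde O(L\sqrt{DT})$ with $D=O(HS^2A)$. If $T<16K$, the trivial bound $2LT$ suffices.

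Chen and Zhang (2024) measure the expected loss of the played policy rather than its realized loss. Let $L_t$ be the value of $L$ computed from the first $t$ tables. It is predictable and nondecreasing. Write the difference between the expected and realized losses in episode $t$ as $L_t\xi_t$. By Hoeffding's lemma, Lemma 6 applies to $X_t=\xi_t/\sqrt T-1/(2T)$ with weights $L_t$. With high probability, the two notions of regret therefore differ in the relevant direction by at most $L\sqrt T(\iota+\frac12)$.

For invariance, multiply all losses by a positive constant. The records, clock entries, floors and units are multiplied by the same constant. Algorithm 1 sees only normalized quantities when $b>0$, and only the support of the records when $b=0$. With fixed tie-breaking, induction over episodes shows that all decisions are unchanged.
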